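# The kernel polynomial method beyond Jacobi weights: Gasper's theorem for a pole and for an open set of smooth perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal non-negative kernels of the kernel polynomial method are known for Jacobi polynomials because of Gasper's positive product formula. Such a formula is proved here for two classes of non-classical weights. For $\alpha>0$, $\beta>-1$, it holds for all the weights $(1-x)^\alpha(1+x)^\beta/(a-x)$, $a>1$, if and only if $(\alpha-1,\beta)$ lies in Gasper's region. For every $(\alpha,\beta)$ in the interior of that region, it holds for $e^{f(x)}(1-x)^\alpha(1+x)^\beta$ with $f$ in a non-empty open set of small smooth functions. The admissible directions of $f$ are determined up to the boundary of an explicit convex cone. For both classes, the exactly optimal damping factors are obtained at every approximation order.

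**Keywords:** kernel polynomial method, product formula, hypergroup property, damping factors, non-negative kernels

## 1. Introduction

Many computations require the density of states (DOS) of a matrix that is too large to diagonalize. The kernel polynomial method (KPM) [1, 2] reconstructs the DOS from finitely many polynomial moments, which are multiplied by damping factors to keep the result non-negative. The weight of the orthogonal polynomials can be adapted to the spectrum [3], but each weight needs its own damping factors.

For the Chebyshev weight the best factors are Jackson's. Raikov and Beltukov [4] found them for the Jacobi weights covered by Gasper's theorem [5, 6]. Their argument has two steps. Gasper's product formula reduces non-negativity of the kernel on a square to non-negativity on one edge. The remaining one-variable extremal problem is classical and can be solved for any weight. Only the first step ties the result to Jacobi polynomials.

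The existence of a positive product formula is also called the hypergroup property, and it allows one to describe all Markov operators that are diagonal in a given basis [7]. Connett and Schwartz [8] showed that it forces the polynomials to be Jacobi polynomials if the supports of the representing measures shrink to a point as one argument approaches the identity. Accordingly, the Jacobi case has been regarded as essentially the only one [9]. Without the support condition, a few other explicit families are known, such as generalized Chebyshev polynomials [10] and certain $q$-analogues [11]. There are general criteria for Sturm–Liouville eigenfunctions [7], but we know of no earlier result for the orthogonal polynomials of an open set of weights on an interval.

In this paper we show that, without the support condition, the property is not rigid. Every Jacobi weight in the interior of Gasper's region lies on the boundary of an open, infinite-dimensional set of weights that have it. We also prove it for Jacobi weights divided by $a-x$, for every $a>1$, in the sharp range of exponents.

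Section 2 recalls the KPM and Gasper's kernel. In Section 3 we state the two theorems and derive the optimal damping factors. Section 4 treats the weights with a pole, and Section 5 the smooth perturbations. Examples are given in Section 6. Two technical estimates are proved in the appendices.

## 2. The kernel polynomial method

### 2.1. Arbitrary weight

Let $w$ be an integrable weight on $[-1,1]$, let $p_n$ be its orthonormal polynomials, and put $R_n=p_n/p_n(1)$. The KPM replaces the DOS $\rho$ by $w(x)\int K_N(x,y)\rho(y)\,dy$, where
$$K_N(x,y)=\sum_{n=0}^{N-1}g_n\,p_n(x)p_n(y),\qquad g_0=1 .$$
Among the kernels that are non-negative on $[-1,1]^2$, one minimizes the squared resolution
$$Q=\frac{\iint (x-y)^2K_N(x,y)w(x)w(y)\,dx\,dy}{2\int(1-x^2)w(x)\,dx}=\frac{\overline{x^2}-\bar x^2}{1-\overline{x^2}}\,(1-g_1).\tag{1}$$
A bar denotes the mean with respect to $w$, and the normalization agrees with [4].

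We say that $w$ has a *positive product formula* if for all $y,z\in[-1,1]$ there is a probability measure $\nu_{y,z}$ on $[-1,1]$ such that
$$R_n(y)R_n(z)=\int R_n\,d\nu_{y,z},\qquad n\ge0.\tag{2}$$
Define a linear functional on polynomials by $\Lambda_{y,z}R_n=R_n(y)R_n(z)$. By the Riesz theorem, (2) means that $\Lambda_{y,z}g\ge0$ for every polynomial $g\geq0$ on $[-1,1]$. It is therefore enough to check (2) for a dense set of pairs $(y,z)$, and (2) passes to non-zero $L^1$ limits of weights.

Since $K_N(y,z)=\Lambda_{y,z}K_N(\cdot,1)$, formula (2) is equivalent to the edge test: every kernel with $K_N(x,1)\ge0$ is non-negative on the whole square.

### 2.2. Jacobi polynomials

Let $w_0=(1-x)^\alpha(1+x)^\beta$, with orthonormal polynomials $q_n$. A tilde marks the corresponding objects for $(\alpha+1,\beta)$. Put
$$v_n=q_n(1),\quad r_n=\frac{q_n}{v_n},\quad d_n=r_n-r_{n+1},\quad \omega_n=v_nv_{n+1}\int xq_nq_{n+1}w_0\,dx,\quad \lambda_n=n+\frac{\alpha+\beta+2}2 .$$
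The Christoffel–Darboux formula and [12, §4.5] give
$$d_n=\frac{1-x}{\omega_n}\sum_{j\le n}v_j^2r_j=\frac{(1-x)\tilde q_n}{\sqrt{\omega_n}}=\frac{\lambda_n}{\alpha+1}(1-x)\tilde r_n .\tag{3}$$
We also need
$$(\alpha+1)(r_n+r_{n+1})w_0=\lambda_0\tilde w_0\tilde r_n-\big[(1+x)\tilde w_0\tilde r_n\big]'.\tag{4}$$
Indeed, after division by $w_0$ both sides are polynomials of degree $n+1$ that are orthogonal to all degrees below $n$. They have the same leading coefficient and the same value at $1$.

### 2.3. Gasper's kernel

Let
$$V=\{(\alpha,\beta):\ \alpha\ge\beta>-1,\ \text{and either }\beta\ge-\tfrac12\text{ or }\alpha+\beta\ge0\}.$$
Its interior $V^\circ$ is given by the strict inequalities. Gasper's theorem [6] states that $w_0$ has a positive product formula if and only if $(\alpha,\beta)\in V$.

Write $X=(1+x)/2$, and similarly $Y$ and $Z$. For $(\alpha,\beta)\in V^\circ$ and $|y|,|z|<1$, one has $d\nu_{y,z}=W(x,y,z)w_0(x)\,dx$, where [5, 6, 13]
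$$W=\frac{2^{2\alpha-\beta-1}\Gamma(\alpha+1)}{\Gamma(\beta+1)}\,\frac{I_\alpha(B,S)}{[(1-x)(1-y)(1-z)]^{\alpha}},\qquad B=1-X-Y-Z,\quad S=2\sqrt{XYZ}.\tag{5}$$
For $\beta>-1/2$,
$$I_\alpha(B,S)=\frac{\Gamma(\beta+1)}{\sqrt\pi\,\Gamma(\beta+\frac12)\Gamma(\alpha-\beta)}\int_{-1}^1(B+St)_+^{\alpha-\beta-1}(1-t^2)^{\beta-1/2}dt .\tag{6}$$
Euler's integral and a quadratic transformation give the form that is valid throughout $V^\circ$. Namely, $I_\alpha=0$ for $B<-S$, and
$$I_\alpha=\begin{cases}\dfrac{4^\beta\,\Gamma(\beta+1)}{\sqrt\pi\,\Gamma(\alpha+\frac12)}\dfrac{(B+S)^{\alpha-1/2}}{(2S)^{\beta+1/2}}\;{}_2F_1\!\left(\tfrac12-\beta,\tfrac12+\beta;\alpha+\tfrac12;\tfrac{B+S}{2S}\right),&|B|<S,\\[3mm] \dfrac{B^{\alpha-\beta-1}}{\Gamma(\alpha-\beta)}\;{}_2F_1\!\left(\tfrac{1+\beta-\alpha}2,\tfrac{2+\beta-\alpha}2;\beta+1;\tfrac{S^2}{B^2}\right),&B>S.\end{cases}\tag{7}$$

The constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta$. For $(\alpha,\beta)\in V^\circ$ and $B>-S$, Eq. (7) implies
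$$I_\alpha\asymp\frac{(B+S)^{\alpha-1/2}}{(|B|+S)^{\beta+1/2}}\,\mathcal Z(\eta),\qquad \eta=\frac{|B-S|}{|B|+S},\qquad \mathcal Z(\eta)=\int_\eta^2t^{\alpha-3/2}dt.\tag{8}$$
To see this, note that the argument $\zeta$ of either hypergeometric function satisfies $1-\zeta\asymp\eta$.

- If $\alpha\le1/2$, all the parameters are positive, and both series have coefficients $\asymp(n+1)^{-\alpha-1/2}$.
- If $\alpha>1/2$, then $\alpha\pm\beta>0$. Euler's transformation writes each function as $(1-\zeta)^{\alpha-1/2}$ times a series with positive parameters and coefficients $\asymp(n+1)^{\alpha-3/2}$. Both functions are then $\asymp1$.

## 3. Optimal non-negative kernel

**Theorem 1.** *Let $\alpha>0$ and $\beta>-1$. The weight $w_0(x)/(a-x)$ has a positive product formula for every $a>1$ if and only if $(\alpha-1,\beta)\in V$.*

**Theorem 2.** *Let $(\alpha,\beta)\in V^\circ$. There are an integer $s=s(\alpha,\beta)$ and a closed convex cone $\mathcal C\subset C^s[-1,1]$, given by Eq. (23), with the following properties.*

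1. *The function $x$ is an interior point of $\mathcal C$, and $-x\notin\mathcal C$.*
2. *If $\varphi$ is an interior point of $\mathcal C$, there is $\varepsilon>0$ such that $e^{t\psi}w_0$ has a positive product formula whenever $0<t<\varepsilon$ and $\|\psi-\varphi\|_{C^s}<\varepsilon$.*
3. *If $\varphi\notin\mathcal C$, there is $\varepsilon>0$ such that none of these weights has one.*

Once (2) is available, the argument of [4] applies. For $N=2M-1$, let $\xi_N$ be the largest zero of $p_M$. For $N=2M$, let it be the largest zero of $p_M^+$, the orthogonal polynomial of the weight $(1+x)w$.

**Corollary.** *Let $w$ be a weight with a positive product formula supplied by Theorem 1 or Theorem 2. For every $N$, the unique optimal non-negative kernel is given by*
$$g_n=\frac{\int k_NR_nw\,dx}{\int k_Nw\,dx},\qquad k_{2M-1}=\Big(\frac{p_M(x)}{x-\xi_N}\Big)^2,\qquad k_{2M}=(1+x)\Big(\frac{p^+_M(x)}{x-\xi_N}\Big)^2,$$
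*and*
$$Q_{\min}=\frac{\overline{x^2}-\bar x^2}{1-\overline{x^2}}\cdot\frac{1-\xi_N}{1-\bar x}.\tag{9}$$

*Proof.* Put $k=K_N(\cdot,1)$. By the edge test, the only constraints are $k\ge0$, $\deg k<N$ and $\int kw=1$. Moreover, $g_n=\int kR_nw$ and $R_1=(x-\bar x)/(1-\bar x)$.

Apply Gaussian quadrature for odd $N$, and Radau quadrature with the node $-1$ for even $N$. This gives $\int(\xi_N-x)kw\ge0$, with equality exactly when $k$ vanishes at all nodes other than $\xi_N$. The interior zeros must be double, so $k$ is proportional to $k_N$. Equation (1) now gives (9). ∎

The standard argument of [7] also describes all positive damping schemes for these weights. A map $T:p_n\mapsto g_np_n$ with $g_0=1$ preserves non-negativity of polynomials on $[-1,1]$ if and only if $g_n=\int R_n\,d\nu$ for a probability measure $\nu$. For necessity, represent the functional $g\mapsto(Tg)(1)$ by $\nu$. For sufficiency, use $Tg(y)=\int\Lambda_{y,z}g\,d\nu(z)$.

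## 4. Weights with a pole

In this section $w=w_0/(a-x)$, and we prove Theorem 1. Necessity follows from Gasper's theorem on letting $a\downarrow1$. For sufficiency we may assume that $(\alpha-1,\beta)\in V^\circ$, that $|y|,|z|<1$ and that $y\ne z$. We write $\Lambda=\Lambda_{y,z}$ and $b=(1+a)/2$.

### 4.1. Reduction to Jacobi polynomials

For $u>1$, put
$$c_n(u)=\int\frac{r_nw_0}{u-x}\,dx=\frac1{r_n(u)}\int\frac{r_n^2w_0}{u-x}\,dx>0,$$
and write $c_n=c_n(a)$. The polynomial $R_{n+1}$ is $w_0$-orthogonal to all degrees below $n$, and $w$-orthogonal to constants. This gives the classical Geronimus formula
$$R_{n+1}=r_{n+1}-\kappa_nd_n,\qquad \kappa_n=\frac{c_{n+1}}{c_n-c_{n+1}}.$$
By (3), $c_n-c_{n+1}=\lambda_n\tilde c_n/(\alpha+1)>0$. Equation (3) also gives $(x-1)v_{n+1}^2r_{n+1}=\omega_nd_n-\omega_{n+1}d_{n+1}$. Integrating this against $w$, we obtain
$$0<\kappa_n\le\frac{\omega_n}{(a-1)v_{n+1}^2},$$
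so the sequence $\kappa_n$ is bounded.

We claim that, coefficientwise in the basis $r_i(x)r_j(y)r_l(z)$,
$$\begin{aligned}\sum_np_n(1)^2R_n(x)R_n(y)R_n(z)={}&(2b+B)\sum_nv_n^2\,r_n(x)r_n(y)r_n(z)\\&-\sum_n\omega_n\big(\tfrac12+\kappa_n\big)d_n(x)d_n(y)d_n(z).\end{aligned}\tag{10}$$
Here $2b+B=a+(1-x-y-z)/2$. Both coefficient arrays are symmetric and vanish unless all three indices belong to some pair $\{n,n+1\}$. Such an array is determined by its sums over one index and its entries $(n,n+1,n+1)$.

Summing over $l$ means setting $z=1$. The coefficient of $q_i(x)q_j(y)$ on either side is then $\int(a-x)q_iq_jw_0$. On the left, this is Parseval's identity in $L^2(w)$ for $(a-x)q_i$ and $(a-x)q_j$. In particular, $p_{n+1}(1)^2\kappa_n(1+\kappa_n)=\omega_n$. The entry $(n,n+1,n+1)$ is therefore $-\omega_n(1+\kappa_n)$ on the left. On the right it is $-\omega_n/2-\omega_n(\frac12+\kappa_n)$. This proves (10).

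Now integrate (10) against $\tilde r_n(x)w_0(x)$. By (3), the last sum contributes
$$-\frac{\Psi_n}{2(\alpha+1)}(1-y)(1-z)\tilde r_n(y)\tilde r_n(z),\qquad \Psi_n=\lambda_n\frac{c_n+c_{n+1}}{c_n-c_{n+1}} .$$
Using (5) for $\alpha$ and for $\alpha+1$, we get
$$\Lambda\big[(a-x)\tilde r_n\big]=C\int_0^1\big[(2b+B)I_\alpha-2\Psi_nI_{\alpha+1}\big]\tilde r_nX^\beta dX,\tag{11}$$
with $C>0$ independent of $n$.

Dividing (4) by $a-x$ and integrating gives $(\alpha+1)(c_n+c_{n+1})=(\lambda_0-1)\tilde c_n-(1+a)\tilde c_n'(a)$. Hence
$$\Psi_n=\frac{\alpha-\beta}2-b\,\frac{h_n'(b)}{h_n(b)},\qquad h_n(U)=U^{-\beta}\,\tilde c_n(2U-1).\tag{12}$$

### 4.2. An elliptic equation

Maximum principles for hyperbolic equations are a classical route to product formulas [7, 14]. Here the relevant equation is elliptic. As in the extension method of [15], we read (12) as a normal derivative in an additional variable $U>b$.

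Let
$$\mathcal J_X=(1-X)\big[X\partial_X^2+(\beta+1)\partial_X\big]+\alpha X\partial_X .$$
This operator is symmetric with respect to the weight $X^\beta|1-X|^{-\alpha-1}$. The Jacobi equation for the polynomials and the functions of the second kind [12, §§4.2, 4.61] shows that $(1-X)^{\alpha+1}\tilde r_n$ and $h_n$ are eigenfunctions of $\mathcal J$. Their eigenvalue is $-\epsilon_n$, where $\epsilon_n=(n+\alpha+1)(n+\beta+1)$.

For $U\ge b$, extend the arguments in (5) by
$$B=1+b-X-Y-Z-U,\qquad P=S^2=4XYZU/b,$$
and put $\Phi(U,X)=I_{\alpha+1}(B,S)$. The quantity $B+S$ decreases to $-\infty$ as $U$ increases. At $U=b$, $X=1$ it equals $-(\sqrt Y-\sqrt Z)^2<0$. Thus $\Phi$ vanishes for large $U$ and for $X$ near $1$.

Assume first that $\beta>0$ and $\alpha-\beta>5$, so that all the derivatives below exist. By (6), the function $I=I_{\alpha+1}$ of the variables $(B,P)$ satisfies
$$I_B=I_\alpha,\qquad I_{BB}=I_{\alpha-1}=4\big(PI_{PP}+(\beta+1)I_P\big),\qquad BI_B+2PI_P=(\alpha-\beta)I .$$
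These relations, together with the $B$-derivative of the last one, give
$$\mathcal J_X\Phi=(1-X)\Big(X+B+\frac P{4X}\Big)I_{BB}-\alpha I_B+\alpha PI_P .$$
The same formula holds with $U$ in place of $X$. In the difference, the coefficient of $I_{BB}$ is $(X-U)\big(1-B-X-U-P/(4XU)\big)$, which factorizes:
$$(\mathcal J_X-\mathcal J_U)\Phi=F,\qquad F=\frac{(U-X)(b-Y)(b-Z)}{b}\,I_{\alpha-1}(B,S).\tag{13}$$
At $U=b$, the same relations give $-2b\,\partial_U\Phi=(2b+B)I_\alpha-(\alpha-\beta)I_{\alpha+1}$.

Put $\Phi_n(U)=\int_0^1\Phi\,\tilde r_nX^\beta dX$, and define $F_n$ in the same way. Equations (11) and (12) become
$$\Lambda[(a-x)\tilde r_n]=2bC\,\frac{\Phi_n(b)h_n'(b)-\Phi_n'(b)h_n(b)}{h_n(b)} .$$
By (13) and the symmetry of $\mathcal J_X$, we have $-\epsilon_n\Phi_n-\mathcal J_U\Phi_n=F_n$. Green's formula on $[b,\infty)$ therefore yields
$$\Lambda\big[(a-x)\tilde r_n\big]=\frac{2C(b-1)^\alpha}{b^\beta}\int_b^\infty\!\!\int_0^1F\,\frac{h_n(U)}{h_n(b)}\,\tilde r_n\,\frac{(XU)^\beta\,dX\,dU}{(U-1)^{\alpha+1}} .\tag{14}$$

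Equation (14) extends to all $(\alpha-1,\beta)\in V^\circ$ by analytic continuation. Indeed, $U-X\ge b-1$, so $(B,S)$ can be used as coordinates. In these coordinates $(U-X)(XU)^\beta dX\,dU$ is a constant multiple of $S^{2\beta+1}dB\,dS$. By (7), the function $I_{\alpha-1}S^{2\beta+1}$ is homogeneous of degree $\alpha+\beta-1>-2$. Its singularities on $|B|=S$ and $S=0$ are integrable, because $\alpha>1/2$ and $\beta>-1$. These bounds are locally uniform for nearby complex parameters, and the other factors are bounded on the support. Both sides of (14) are thus analytic on this connected parameter set.

### 4.3. Non-negativity

By (8), $F\ge0$. Let $g=\sum\gamma_n\tilde r_n$ be a polynomial that is non-negative on $[-1,1]$, and put
$$g^*(U,X)=\sum\gamma_n\frac{h_n(U)}{h_n(b)}\tilde r_n .$$
This function equals $g$ at $U=b$ and tends to zero as $U\to\infty$. It satisfies
$$\Big(X(1-X)\partial_X^2+\big[\beta+1-(\alpha+\beta+3)X\big]\partial_X-\mathcal J_U\Big)g^*=\epsilon_0\,g^* .$$
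At a negative minimum the left side would be non-negative. This includes $X=0$ and $X=1$, where the drift points inward. The right side would be negative, so $g^*\ge0$. Equation (14) now gives $\Lambda[(a-x)g]\ge0$.

It follows that $\Lambda g=\int g\,d\nu+c\,g(a)$ for all polynomials $g$, with a positive measure $\nu$ on $[-1,1]$ and a real number $c$. The polynomials $R_n$ are uniformly bounded on $[-1,1]$, because $|r_n|\le1$ and $\kappa_n$ is bounded. On the other hand, $R_n(a)\ge r_n(a)\to\infty$. Hence $c=0$, and Theorem 1 is proved. ∎

## 5. Smooth weights

In this section $(\alpha,\beta)\in V^\circ$ and $w=e^fw_0$, where $\|f\|=\|f\|_{C^s}$ is small. Gasper's kernel vanishes outside a tetrahedron, so the perturbation decides the sign there. Inside the tetrahedron, we show that Gasper's kernel absorbs the negative part of the perturbation.

### 5.1. The perturbed kernel

Write the three variables as $x_i=\cos\theta_i$, and put $\theta_i'=\pi-\theta_i$ and $\Theta=\theta_1\theta_2\theta_3$. All kernels are symmetric, so in pointwise estimates we take $\pi>\theta_1\ge\theta_2\ge\theta_3>0$. Put
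$$\tau=\theta_2+\theta_3-\theta_1,\qquad \tau_0=2\pi-\theta_1-\theta_2-\theta_3,$$
$$\delta=\min_{\pm}\operatorname{dist}(\theta_1\pm\theta_2\pm\theta_3,\,2\pi\mathbb Z)=\min(|\tau|,|\tau_0|).$$
We call a point *inner* if $\tau>0$ and *outer* if $\tau<0$. At outer points $\delta=|\tau|$, because $\tau_0=2\theta_1'-\tau$.

Fix an integer $k>2\alpha+3|\beta+\frac12|+7$ and define
$$\Omega_M(\theta)=\Big(\theta+\frac1M\Big)^{-\alpha-3/2}\Big(\pi-\theta+\frac1M\Big)^{-\beta-1/2},\qquad \mu_M=\frac{M^{1/2-\alpha}}{(1+M\delta)^k}\prod_{i=1}^3\Omega_M(\theta_i),\qquad \mu=\sum_M\mu_M .$$
Sums over $M$ always run over $1,2,4,\dots$ The letter $A$ denotes exponents that depend only on $\alpha,\beta$. Directly from the definition, $\mu_{M'}\asymp\mu_M$ for $M'\asymp M$, and
$$\mu_M(\boldsymbol\vartheta)\lesssim(1+M|\boldsymbol\vartheta-\boldsymbol\theta|)^A\mu_M(\boldsymbol\theta),\qquad \sum_{M\gtrsim1/\delta}\mu_M\lesssim\mu_{1/\delta}.\tag{15}$$

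Let $\langle n\rangle=1+|n|$, and let $\Delta$ be the forward difference. Sequences and matrices are extended by zero to negative indices. A sequence has *order* $\sigma$ if the norm
$$|u|_\sigma=\max_{r\le k}\sup_n\langle n\rangle^{r-\sigma}|\Delta^ru_n|$$
is finite. Orders add under multiplication. A shift by $i$ multiplies the norm by at most $C\langle i\rangle^{k+|\sigma|}$. Put $\gamma=\alpha+1/2>0$. The sequences $v_n^{\pm1}$ and $\omega_n^{\pm1/2}$ are square roots of quotients of gamma functions, and they have order $\pm\gamma$.

The functions $\hat p_n=e^{f/2}p_n$ form an orthonormal basis of $L^2(w_0)$. Write $\hat p_n=\sum_mE_{nm}q_m$, and put $f_{nm}=\int fq_nq_mw_0$. Appendix A shows that for each $L$ there is an $s$ such that, for small $\|f\|$,
$$E=1+E^{(1)}+E^{(2)},\qquad \big|E^{(j)}_{n,n+i}\big|_0\lesssim\|f\|^j\langle i\rangle^{-L},\qquad E^{(1)}_{nm}=\tfrac12f_{nm}\ \ (m>n).\tag{16}$$
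Here $E^{(1)}$ is linear in $f$, and the norm is taken in $n$. We fix $L$ sufficiently large in terms of $\alpha,\beta$.

For $u_i\in C_c^\infty(-1,1)$, consider
$$\mathcal T_f(u_1,u_2,u_3)=\sum_n\frac{(u_1,\hat p_n)(u_2,\hat p_n)(u_3,\hat p_n)}{\hat p_n(1)},$$
with inner products in $L^2(w_0)$. The Jacobi coefficients of $u_i$ decay faster than any power. By (16), its expansion in the $\hat p_n$ converges uniformly.

The weight $w$ satisfies (2) if and only if $\mathcal T_f\ge0$ for all non-negative $u_i$. In one direction, integrate the expansion of $e^{-f/2}u_1$ against $\nu_{y,z}$, and then integrate in $y$ and $z$. In the other direction, $\mathcal T_f\ge0$ means that the continuous function
$$\sum_n\frac{(u_2,\hat p_n)(u_3,\hat p_n)}{\hat p_n(1)}\,\hat p_n$$
is non-negative. Pair it with $e^{f/2}g$ for a polynomial $g\ge0$, and let $u_2w_0$ and $u_3w_0$ tend to unit masses at $y$ and $z$. The limit is a positive multiple of $\Lambda_{y,z}g$.

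Next we compare $\mathcal T_f$ with $\mathcal T_0$. Put
$$\sigma^-_{ni}=\sum_{m\le i}E_{nm}v_m,\qquad \sigma^+_{ni}=\sum_{m>i}E_{nm}v_m=\hat p_n(1)-\sigma^-_{ni}.$$
Summation by parts gives $(u,\hat p_n)=\sum_i\sigma^-_{ni}(u,d_i)$. Since $E$ is orthogonal, for $i\le j$ the sum $\sum_n\sigma^-_{ni}\sigma^-_{nj}=\sum_{m\le i}v_m^2$ does not depend on $f$. Therefore
$$\mathcal T_f-\mathcal T_0=\sum_{i,j,l}D_{ijl}\,(u_1,d_i)(u_2,d_j)(u_3,d_l),\tag{17}$$
where $D$ is the symmetric array with
$$D_{ijl}=-\sum_n\frac{\sigma^-_{ni}\,\sigma^-_{nj}\,\sigma^+_{nl}}{\hat p_n(1)},\qquad i\le j\le l.\tag{18}$$
At $f=0$ we have $\sigma^-_{ni}=v_n1_{n\le i}$ and $\sigma^+_{nl}=v_n1_{n>l}$. Hence $D$ vanishes at $f=0$, and its linear part is
$$D^{(1)}_{ijl}=-\frac12\sum_{n\le i}\ \sum_{m>l}v_nf_{nm}v_m,\qquad i\le j\le l.\tag{19}$$

Let $D^{(2)}=D-D^{(1)}$. As sequences in $l$,
$$\big|D^{(j)}_{l-b_1,\,l-b_2,\,l}\big|_{2\gamma}\lesssim\|f\|^j\langle b_1\rangle^{A-L},\qquad b_1\ge b_2\ge0.\tag{20}$$
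Indeed, by (16), the sequences $\sigma^-_{n,n-i}$ and $\sigma^+_{n,n+i}$ have order $\gamma$, with norms $\lesssim\langle i_+\rangle^{A-L}$. The sequence $1/\hat p_n(1)$ has order $-\gamma$, by a Neumann series. Each of these is the sum of its value at $f=0$, a linear term and a remainder. The last two obey the same bounds with the factors $\|f\|$ and $\|f\|^2$, respectively. Now put $n=l+b_0$ in (18), use
$$\langle(b_0+b_1)_+\rangle\,\langle(-b_0)_+\rangle\gtrsim1+|b_0|+b_1,$$
and sum over $b_0$. This proves (20).

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_1=\chi$, and $\chi_M(l)=\chi(l/M)-\chi(2l/M)$ for $M\ge2$. Define
$$G_M=\sum_{i,j,l}\chi_M\big(\max(i,j,l)\big)\frac{D_{ijl}}{\sqrt{\omega_i\omega_j\omega_l}}\,\tilde q_i(x_1)\tilde q_j(x_2)\tilde q_l(x_3),\qquad G[f]=\sum_MG_M .$$
Define $G^{(1)}$ and $G^{(2)}$ in the same way from $D^{(1)}$ and $D^{(2)}$. By (20), the coefficients have order $-\gamma$ along each diagonal. Appendix B then gives
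$$|G^{(j)}_M|\lesssim\|f\|^j\mu_M,\qquad j=1,2.\tag{21}$$

These series converge locally uniformly where $\delta\ne0$. They also converge in $L^1$ on compact subsets of the open cube, where $\int\mu_M=O(M^{-\gamma})$. By (3) and (17), *$w$ has a positive product formula if and only if*
$$W+(1-x_1)(1-x_2)(1-x_3)\,G[f]\ge0\quad\text{almost everywhere.}\tag{22}$$
The cone of Theorem 2 is
$$\mathcal C=\{\varphi\in C^s[-1,1]:\ G^{(1)}[\varphi]\ge0\text{ at all outer points}\}.\tag{23}$$
It is convex by (19) and closed by (21).

### 5.2. Lower bound for Gasper's kernel

With $\varsigma=(\theta_1+\theta_2+\theta_3)/4$, the arguments in (5) satisfy
$$B+S=4\sin\varsigma\prod_i\sin(\varsigma-\theta_i/2),\qquad S-B=4\cos\varsigma\prod_i\cos(\varsigma-\theta_i/2).\tag{24}$$
In particular, $W=0$ at outer points. We show that at inner points with $\tau_0\neq0$,
$$W\gtrsim\Theta\Big(\mu_{1/\tau}+\sum_{M>1/\tau}\mu_M\Big),\qquad \tilde W\gtrsim\tau\,\mu_{1/\tau}.\tag{25}$$

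At such points $\tau\le\theta_3$ and $\theta_2\ge\theta_1/2$, so (24) gives $B+S\asymp\Theta\tau$. Moreover,
$$|B|+S\asymp\Theta\tau+\theta_1'\theta_2'\theta_3'\asymp\Pi,\qquad \Pi=\prod_i(\theta_i'+\tau).$$
For the last relation, the inequalities $\theta_3\le\theta_2'+\tau$ and $\theta_3'+\tau\ge\pi/2$ give $\Theta\tau\lesssim\Pi$. If $\tau\le\theta_1'$, then $\Pi\le8\theta_1'\theta_2'\theta_3'$. If $\tau>\theta_1'$, then $\theta_3>\theta_2'$ and $\theta_2>\pi/2$, so $\Pi\lesssim\tau\theta_3\asymp\Theta\tau$.

Since $\mu_{1/\tau}\asymp\tau^{\alpha-1/2}\Theta^{-\alpha-3/2}\Pi^{-\beta-1/2}$, Eqs. (5) and (8) give
$$W\asymp\Theta\,\mu_{1/\tau}\,\mathcal Z(\eta).$$
Applied to $\alpha+1$, they give the second bound in (25).

If $|\tau_0|\ge\tau/2$, the first bound follows from (15). Suppose that $|\tau_0|<\tau/2$. Then $\theta_1'=(\tau+\tau_0)/2$ lies between $\tau/4$ and $\tau$. All the $\theta_i$ and $\theta_i'$ are therefore at least $\tau/4$, and
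$$\sum_{M>1/\tau}\mu_M\asymp\mu_{1/\tau}\sum_{M>1/\tau}\frac{(M\tau)^{1/2-\alpha}}{(1+M|\tau_0|)^k}\lesssim\mu_{1/\tau}\,\mathcal Z(|\tau_0|/\tau).$$
In this case (24) gives $|S-B|\lesssim|\tau_0|(\theta_1'+\theta_2'+\theta_3)\lesssim|\tau_0|\Theta$. Hence $\eta\lesssim|\tau_0|/\tau$ and $\mathcal Z(|\tau_0|/\tau)\lesssim\mathcal Z(\eta)$. This completes the proof of (25).

### 5.3. The outer region

We prove that at all outer points
$$G^{(1)}[x]\gtrsim\mu .\tag{26}$$
For $f=x$, the array (19) is diagonal, with entries $-\omega_n/2$. Thus, with the terms grouped dyadically,
$$G^{(1)}[x]=-\frac1{2(\alpha+1)}\sum_n\lambda_n\,\tilde q_n(x_1)\tilde q_n(x_2)\tilde r_n(x_3).$$
The numbers $\lambda_n$ are exactly the exponents of the Poisson kernel for $(\alpha+1,\beta)$,
$$H_t(\theta,\vartheta)=\sum_ne^{-t\lambda_n}\tilde q_n(\cos\theta)\tilde q_n(\cos\vartheta).$$
By [16, Theorem 6.1], for $0<t\le1$,
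$$H_t\asymp\big(t^2+\theta^2+\vartheta^2\big)^{-\alpha-3/2}\big(t^2+(\pi-\theta)^2+(\pi-\vartheta)^2\big)^{-\beta-1/2}\frac t{t^2+(\theta-\vartheta)^2}.$$

Let $\tilde\nu$ be the measure $\tilde\nu_{x_2,x_3}$ in the angular variable. It is supported on $[\theta_2-\theta_3,\theta_2+\theta_3]$, which does not contain $\theta_1$. The function
$$\Xi(t)=\sum_ne^{-t\lambda_n}\tilde q_n(x_1)\tilde q_n(x_2)\tilde r_n(x_3)=\int H_t(\theta_1,\vartheta)\,d\tilde\nu(\vartheta)$$
therefore tends to zero with $t$. The sequences $e^{-t\lambda_n}$ have order zero uniformly in $t$. Appendix B and dominated convergence give $\Xi'(t)\to2(\alpha+1)G^{(1)}[x]$ as $t\to0$. Consequently,
$$G^{(1)}[x]\asymp\int d^{-2}\,\Omega_{1/d}(\theta_1)^2\,d\tilde\nu(\vartheta),\qquad d=\theta_1-\vartheta .\tag{27}$$
On the support, $d\le d_*=|\tau|+2\theta_3$. We compare (27) with three ranges of $M$.

*The range $Md_*\le9$.* Here $\Omega_M(\theta_3)\asymp M^{\alpha+3/2}$ and $\Omega_M(\theta_2)\asymp\Omega_M(\theta_1)$. Hence $\mu_M\asymp M^2\Omega_M(\theta_1)^2$, and this expression grows at least linearly in $M$. These terms sum to $O\big(d_*^{-2}\Omega_{1/d_*}(\theta_1)^2\big)$. Since $\tilde\nu$ has mass one, this is bounded by a multiple of (27).

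*The range $Md_*>9$, $M|\tau|\le1$.* Here $M\theta_3>4$. Consider the intervals
$$1/M\le\theta_2+\theta_3-\vartheta<2/M,$$
which are disjoint for different $M$. On such an interval $d\asymp1/M$, both $\vartheta$ and $\pi-\vartheta$ are at least $1/M$, and $(\vartheta,\theta_2,\theta_3)$ is an ordered inner point. By (15) and (25), the density of $\tilde\nu$ there is $\gtrsim M^{-1}\mu_M\,\Omega_M(\theta_1)^{-2}$. The interval thus contributes $\gtrsim\mu_M$ to (27).

*The range $M|\tau|>1$.* By (15), these terms sum to $O(\mu_{1/|\tau|})$. This is comparable to a term already treated.

This proves (26). Together with (21), it shows that $x+\psi\in\mathcal C$ for all small $\psi$, and that $-x\notin\mathcal C$. Part 1 of Theorem 2 follows.

If $\varphi\notin\mathcal C$, then $G^{(1)}[\varphi]<0$ at some outer point. By (21), $G[t\psi]$ is negative at that point for small $t>0$ and $\psi$ near $\varphi$. It is continuous there, so (22) fails. This proves part 3.

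### 5.4. The inner region

Let $\varphi$ be an interior point of $\mathcal C$, and let $f=t\psi$ be as in part 2. Constants may now depend on $\varphi$. Since $\varphi-cx\in\mathcal C$ for some $c>0$, Eqs. (21) and (26) give, for small $\varepsilon$,
$$|G_M|\le Ct\,\mu_M\ \text{ everywhere},\qquad G[f]\ge ct\,\mu\ \text{ at outer points}.$$
Thus (22) holds at outer points.

Each $G_M$ is a trigonometric polynomial of degree at most $2M$ in each angle. It is reproduced by convolution with $M^3h(M\,\cdot)$ for a fixed Schwartz function $h$. Extend $\mu_M$ evenly and periodically, and differentiate this convolution. By (15), $|\nabla G_M|\le CtM\mu_M$.

Given an inner point $\boldsymbol\theta$ with $\tau_0\ne0$, consider
$$\boldsymbol\theta^*=(\theta_1,\ \theta_2-2\tau/3,\ \theta_3-2\tau/3).$$
This is an outer point with $\delta=\tau/3$. By (15),
$$\mu_M(\boldsymbol\theta^*)\asymp\mu_M(\boldsymbol\theta)\quad(M\le1/\tau),\qquad \sum_{M>1/\tau}\mu_M(\boldsymbol\theta^*)\lesssim\mu_{1/\tau}(\boldsymbol\theta).$$
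Compare $G[f]$ at the two points. Use the gradient bound for $M\le1/\tau$ and the bound on $|G_M|$ otherwise. At $\boldsymbol\theta$ this gives
$$\frac{G[f]}t\ge\sum_{M\le1/\tau}(c-CM\tau)\mu_M-C\Big(\mu_{1/\tau}+\sum_{M>1/\tau}\mu_M\Big).$$
The negative terms of the first sum have $c/C<M\tau\le1$, so their total is $O(\mu_{1/\tau})$. By (25),
$$G[f]\ge-Ct\,W/\Theta .$$
Finally, $\prod_i(1-x_i)\le\Theta^2\lesssim\Theta$. The left side of (22) is therefore at least $(1-Ct)W$, which is non-negative for small $t$. Theorem 2 is proved. ∎

## 6. Examples

### 6.1. Between the Chebyshev polynomials of the first and fourth kinds

Theorem 1 with $\alpha=1/2$, $\beta=-1/2$ applies, for every $a>1$, to
$$w(x)=\frac1{a-x}\sqrt{\frac{1-x}{1+x}},\qquad R_n(\cos\theta)=\frac{\cos n\theta+m\cot(\theta/2)\sin n\theta}{1+2mn},\qquad m=\sqrt{\frac{a-1}{a+1}} .$$
The mean of this weight is $-m/(1+m)$, and its variance is $1/(2+2m)$. For both parities of $N$, one has $\xi_N=\cos\theta_N$, where $\theta_N$ is the smallest positive root of
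$$\tan\frac\theta2+m\tan\frac{(N+1)\theta}2=0 .$$
Equation (9) becomes
$$Q_{\min}=\frac{(1+m)^2}{(1+2m)(1+3m)}\,(1-\cos\theta_N).$$
The limit $m\to0$ is the Jackson value $1-\cos\frac\pi{N+1}$. The limit $m\to1$ is the value $\frac13\big(1-\cos\frac{2\pi}{N+2}\big)$ found in [4].

### 6.2. Tilted Jacobi weights

Let $(\alpha,\beta)\in V^\circ$. By Theorem 2, the weights $e^{tx}w_0$ and $(1+tx)w_0$ have a positive product formula for small $t>0$, and have none for small $t<0$. For a fixed small $t>0$, the property survives every sufficiently small $C^s$ change of the factor multiplying $w_0$.

The assumption $\alpha>\beta$ cannot be dropped. Formula (2) implies $|R_n|\le1$ on $[-1,1]$. For $\alpha=\beta$ and $t>0$, the weight $e^{tx}w_0$ has a positive mean, so $R_1(-1)<-1$. If $(\alpha,\beta)\notin V$, no sufficiently small perturbation satisfies (2), because (2) passes to limits.

## 7. Conclusion

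Gasper's positive product formula was extended to the weights $w_0/(a-x)$ with $a>1$ and $(\alpha-1,\beta)\in V$. It was also extended to an open set of small smooth perturbations of each Jacobi weight with $(\alpha,\beta)\in V^\circ$. For these weights, non-negativity of a KPM kernel is decided on a single edge, and the optimal damping factors are known at every order. The results show that the support condition in the Connett–Schwartz characterization excludes an infinite-dimensional family of weights.

The constants $s$ and $\varepsilon$ in Theorem 2 were not computed, and the directions on the boundary of $\mathcal C$ remain undecided. Theorem 1 suggests that $w_0/\prod_{j=1}^m(a_j-x)$ has a positive product formula whenever all $a_j>1$ and $(\alpha-m,\beta)\in V$. This is not proved here for $m\ge2$.

## Appendix A. Connection coefficients

We prove (16) by triangular factorization in a Banach algebra, in the spirit of [17]. With differences taken in $n$, put
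$$\|\mathbf A\|_*=\sum_{r\le k}\sum_{i\in\mathbb Z}\langle i\rangle^{L+k-r}\sup_n\langle n\rangle^r\,|\Delta^r\mathbf A_{n,n+i}| .$$
Apply the Leibniz rule to $(\mathbf{AB})_{n,n+i}=\sum_j\mathbf A_{n,n+j}\mathbf B_{n+j,n+i}$. If $r_1$ differences fall on $\mathbf A$ and $r_2=r-r_1$ on $\mathbf B$, the shift by $j$ costs a factor $C\langle j\rangle^{r_2}$. Since
$$\langle i\rangle^{L+k-r}\langle j\rangle^{r_2}\le\langle j\rangle^{L+k-r_1}\langle i-j\rangle^{L+k-r_2},$$
we obtain $\|\mathbf{AB}\|_*\le C\|\mathbf A\|_*\|\mathbf B\|_*$.

Let $\mathbf J$ be the Jacobi matrix of $w_0$. Its entries are analytic functions of $n$ near infinity, and they differ from their limits $0$ and $1/2$ by $O(n^{-2})$. Let $T_j$ and $U_j$ be the Chebyshev polynomials. The matrix $T_j(\mathbf J)$ has bandwidth $j$, and its entries are bounded by $1$.

Let $j\geq1$ and $n\ge C_0j$, with $C_0$ large. Then $T_j(\mathbf J)_{n,n+i}$ is an entry of $T_j(\mathbf J^{(n)})$, where $\mathbf J^{(n)}$ is the block with indices $n-j,\dots,n+j$. For complex $\nu$ with $|\nu-n|\le n/2$, we have $\mathbf J^{(\nu)}=\mathbf J_\infty+\mathbf R$. Here $\mathbf J_\infty$ is a symmetric contraction, and $\|\mathbf R\|\le1/(2j^2)$ in the operator norm. The Chebyshev recurrence gives
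$$T_j(\mathbf J^{(\nu)})=T_j(\mathbf J_\infty)+\sum_{i<j}(2-\delta_{i0})\,U_{j-1-i}(\mathbf J_\infty)\,\mathbf R\,T_i(\mathbf J^{(\nu)}).$$
Since $\|U_i(\mathbf J_\infty)\|\le i+1$, induction on the degree yields $\|T_j(\mathbf J^{(\nu)})\|\le2$. Cauchy's estimates then give $|\Delta^rT_j(\mathbf J)_{n,n+i}|\le Cn^{-r}$.

For $n<C_0j$, the trivial bound $2^r\le Cj^r\langle n\rangle^{-r}$ suffices. Thus $\|T_j(\mathbf J)\|_*\le Cj^{L+2k+1}$. The Chebyshev coefficients of $f$ are $O(j^{-s}\|f\|)$. For $s=L+2k+3$, the matrix $\mathbf F=(f_{nm})=f(\mathbf J)$ therefore satisfies $\|\mathbf F\|_*\le C\|f\|$.

Let $\mathcal P$ keep the entries with $m\le n$ and set the others to zero. It does not increase $\|\cdot\|_*$. For small $f$, a Neumann series solves
$$\mathbf H+\mathcal P\big(\mathbf H(e^{\mathbf F}-1)\big)=1 .$$
The solution is lower triangular and satisfies $\mathcal P(\mathbf He^{\mathbf F})=1$. Hence $\sum_m\mathbf H_{nm}q_m$ is the $n$th orthogonal polynomial for $w$, with squared norm $\mathbf H_{nn}$. It follows that
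$$E=(\operatorname{diag}\mathbf H)^{-1/2}\,\mathbf H\,e^{\mathbf F/2}.$$
This is an analytic function of $\mathbf F$ near zero, with values in the algebra, and it equals $1$ at zero. Its first two factors are lower triangular. Taylor's formula now gives (16).

## Appendix B. Localization of triple sums

Let $a_{ijl}$ be a symmetric array such that $|a_{l-b_1,l-b_2,l}|_{-\gamma}\le\langle b_1\rangle^{-L'}$ for $b_1\ge b_2\ge0$, where $L'$ is sufficiently large. We show that
$$\Big|\sum_{i,j,l}\chi_M\big(\max(i,j,l)\big)\,a_{ijl}\,\tilde q_i(x_1)\tilde q_j(x_2)\tilde q_l(x_3)\Big|\lesssim\mu_M .$$
The method is repeated summation by parts, as for the localized two-variable kernels of [18].

For $n\ge1$ and $x=\cos\theta$, put
$$\phi_n(\theta)=\big(\tilde q_n(x),\ n^{-1}\sin\theta\;\tilde q_n'(x)\big)^{T}.$$
The bounds in [12, Theorem 7.32.2], applied to $\tilde q_n$ and its derivative, give $|\phi_n|\lesssim\Omega_n(\theta)$. The differentiation formula [12, Eq. (4.5.7)] has the form
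$$\tilde q_{n+1}=(x+\cdots)\,\tilde q_n-(1+\cdots)(1-x^2)\,\tilde q_n'/n .$$
The dots stand for polynomials in $x$ of bounded degree whose coefficients have order $-1$. Differentiating and using the Jacobi equation, we obtain
$$\tilde q_{n+1}'/(n+1)=(1+\cdots)\,\tilde q_n+(x+\cdots)\,\tilde q_n'/n .$$
Thus $\phi_{n+1}=(\mathbf O_\theta+\mathbf B_n)\phi_n$, where $\mathbf O_\theta$ is the rotation by $\theta$, and $\mathbf B_n$ has order $-1$ uniformly in $\theta$.

Fix $b_1,b_2$ and an assignment of the three indices to the three variables. It suffices to bound the corresponding sum over $l$ by $C\langle b_1\rangle^{A-L'}\mu_M$. If $M$ is bounded or $b_1\ge M/8$, this follows from the bound $|\tilde q_i|\lesssim M^A\Omega_M$ for $i\le2M$.

In the remaining case all three indices are $\asymp M$. Up to a permutation of the angles, put
$$\boldsymbol\Phi_l=\phi_{l-b_1}(\theta_1)\otimes\phi_{l-b_2}(\theta_2)\otimes\phi_l(\theta_3).$$
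Then $\boldsymbol\Phi_{l+1}=(\mathbf O+\mathbf B_l')\boldsymbol\Phi_l$, with $|\Delta^r\mathbf B_l'|\lesssim M^{-1-r}$. The matrix $\mathbf O$ is orthogonal, with eigenvalues $e^{i(\pm\theta_1\pm\theta_2\pm\theta_3)}$. Hence $\|(\mathbf O-1)^{-1}\|\lesssim1/\delta$ for $\delta>0$.

Our sum has the form $\sum_l\mathbf a_l\boldsymbol\Phi_l$. The row vectors $\mathbf a_l$ are supported on $l\asymp M$ and satisfy $|\Delta^r\mathbf a_l|\lesssim\langle b_1\rangle^{-L'}M^{-\gamma-r}$. Estimating the terms directly gives
$$C\langle b_1\rangle^{-L'}M^{1-\gamma}\prod_i\Omega_M(\theta_i),$$
which is enough when $M\delta\le1$. When $M\delta>1$, we use the identity
$$\sum_l\mathbf a_l\boldsymbol\Phi_l=\sum_l\Big[(\mathbf a_{l-1}-\mathbf a_l)(\mathbf O-1)^{-1}-\mathbf a_l(\mathbf O-1)^{-1}\mathbf B'_l\Big]\boldsymbol\Phi_l .$$
Each application gains a factor $C/(M\delta)$ and uses one difference. Applying it $k$ times gives the required bound.
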